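# SUPERCONCENTRATION OF THE k-MEANS CRITERION AND THE CUTOFF OF A BIMODALITY TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_{\max}$ be the largest between cluster sum of squares over all partitions of $n$ observations from $N(0,I_d)$ into $k$ clusters, and let $N=\min(n,d)$. We prove that the variance of $\sqrt{B_{\max}}$ is at most $CN^{-1/6}(\log 2N)^{3/2}$ for $k=2$, at most $C_kN^{-1/(18k)}$ for every $k$, and at least $c/N$. No relation between $n$ and $d$ is assumed. We also obtain normal tail bounds in a moderate deviation range, both for $\sqrt{B_{\max}}$ and for its studentized version. They give Palejev's bimodality test a cutoff, centered at the null mean of the optimal statistic, which is conservative at the usual levels for all $n$ and $d$. Its distance from the exact critical value of that statistic tends to zero as a power of $N$. The proof rests on a dimension-free bound for Gaussian maxima over symmetric families of low-rank matrices with small rows and columns.

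*ACM Computing Classification System (1998):* I.5.3, G.3.

*Key words:* Clustering, bimodality, k-means, superconcentration, conservative test.

**1. Introduction and notations.** Palejev [17] tests a spherical normal population against a mixture of two normals, using the between cluster sum of squares found by the 2-means method. He gives two cutoffs. The first (his Theorem 3.2) comes from a comparison with independent $\chi^2$ variables and is conservative as $d\to\infty$. The second (his Theorem 4.1) has the form $\mu+z\sigma$ and applies to a studentized square root of the criterion. It is supported by simulation, and its scale $\sigma$ tends to $0.159$ when $n$ and $d$ grow.

The null fluctuations of the criterion have been studied mainly in fixed dimension. Hartigan [12] treats $d=1$, and Pollard [19] treats populations with a unique set of optimal centers. Chakravarti, Balakrishnan and Wasserman [4], who analyze the simulation-based test of Liu et al. [15], also treat the spherical case with $d=2$.

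When $d$ grows, the problem resembles a spin glass. Replacing the splits by vectors of signs gives the Hopfield model, whose limiting free energy was recently found by Ali et al. [1] and by Camilli, Contucci and Mingione [3]. Letting $d\to\infty$ in that model gives the Sherrington–Kirkpatrick model. There the variance is known to be much smaller than Gaussian concentration suggests, a property that Chatterjee [5] calls superconcentration. For the ground state this is due to Chen, Handschy and Lerman [7]. Aronow and Lopatto [2] obtain a power saving, larger than ours, from the structure of the Parisi measure, and [16] gives the exact exponent at fixed low temperature. These results do not cover the k-means criterion. For it, the best bound we know when both $n$ and $d$ grow is $\operatorname{Var}\sqrt{B_{\max}}\le1$, from Gaussian concentration.

We prove that, for standard normal data and $N=\min(n,d)$,
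$$\frac cN\le \operatorname{Var}\sqrt{B_{\max}}\le\begin{cases}CN^{-1/6}(\log 2N)^{3/2},&k=2,\\ C_kN^{-1/(18k)},&k\ge3.\end{cases}$$
Thus, for fixed $k$, the variance tends to zero exactly when both $n$ and $d$ tend to infinity. Theorems 3.2 and 4.1 add tail bounds and give cutoffs $\mu+z\sigma$ that are proved to be conservative in finite samples. At a fixed level they exceed the exact critical value by at most a negative power of $N$. By comparison, Gaussian concentration locates the critical value only to within a constant, and the first cutoff of [17] exceeds it by at least $0.03\sqrt n$ when $1\ll n\ll d$. Our center $\mu$ is the null mean of the globally optimal statistic. We bound it but give no formula for it.

In the proof we tilt the normal law by an exponential of the maximum and reveal the data gradually. The conditional mean of the maximizing matrix then has nearly low rank. We compare its singular spaces at two times. Averaging over one row at a time shows that the left spaces are less correlated than the right ones, and averaging over columns shows the opposite. Both correlations must therefore be small.

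Several ingredients are borrowed. The tilted process and its entropy formula are Föllmer's (see Lehec [14]), and the decay of conditional covariances is in the spirit of Eldan's stochastic localization [10]. Averaging over one row is a form of the cavity method [20]. A scalar fixed point equation for correlations appears in Chen's work on disorder chaos [6]. The passage from an upper tail to the variance, through Ehrhard's inequality [9], follows Valettas [21].

The observations $x_1,\dots,x_n$ are the rows of an $n\times d$ matrix $X$, and $n\ge k\ge2$. For a partition $\mathcal C$ into $k$ non-empty clusters, let $\Pi_{\mathcal C}$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on clusters and sum to zero. The between cluster and total sums of squares are
$$B(X,\mathcal C)=\|\Pi_{\mathcal C}X\|^2,\qquad T(X)=\sum_i|x_i-\bar x|^2 .$$
Let $B_{\max}=\max_{\mathcal C}B(X,\mathcal C)$, and let $\hat B\le B_{\max}$ be the value returned by any version of the k-means method. The studentized statistics are
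$$R_{\max}=\sqrt{B_{\max}}\,/\chi,\qquad \hat R=\sqrt{\hat B}\,/\chi,\qquad\text{where }\chi=\sqrt{T/((n-1)d)} .$$
Under $N(0,I_d)$, the statistic $R_{\max}$ depends only on the direction of the centered data and $\chi$ only on their length. Hence they are independent, and $E\chi^2=1$.

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for that of a matrix or array, and $\|\cdot\|_{op}$ for the operator norm. Row $i$ of a matrix $M$, written as a column vector, is $M_i$. The standard normal law is $\gamma$, its one-dimensional upper tail is $\bar\Phi$, and $\bar\Phi(z_\alpha)=\alpha$. Constants $C$ may change from line to line and depend only on $k$, or on $r$ in Section 2.

We use the following standard facts under $\gamma$ (see [18]). If $f$ is real and $m$-Lipschitz, then $\log Ee^{f-Ef}\le m^2/2$. If $f$ is locally Lipschitz and integrable, with values in a Euclidean space, then
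$$E|f-Ef|\le\tfrac\pi2E\|\nabla f\|,\qquad E|f-Ef|^2\le E\|\nabla f\|^2. \tag{1}$$

**2. Tail probabilities for Gaussian maxima over low-rank matrices.** Let $\mathcal U$ be a non-empty compact set of $n\times d$ matrices, let $\rho_i=\max_{U\in\mathcal U}|U_i|$, and let $0<\omega\le1$. We call the rows of $\mathcal U$ *$\omega$-regular* if
$$\max_i\rho_i\le\omega,\qquad\sum_i\rho_i^3\le\omega,$$
and one of the following holds:

(S) $\mathcal U$ is invariant under changing the sign of any one row;

(P) $\mathcal U$ is invariant under permutations of the rows, and the rows of each $U\in\mathcal U$ sum to zero.

Regular columns are defined by transposition. We call $\mathcal U$ *$(r,\omega)$-admissible* if its rows and columns are $\omega$-regular and each $U\in\mathcal U$ has $\|U\|\le1$ and rank at most $r$. Throughout this section $\mathcal U$ is $(r,\omega)$-admissible and
$$F(X)=\max_{U\in\mathcal U}\langle U,X\rangle .$$
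This function is convex and 1-Lipschitz, and $\nabla F\in\mathcal U$ almost everywhere.

**2.1. Two Gaussian lemmas.**

**Lemma 2.1.** *Let $p$ be a probability density with respect to $\gamma$ such that $\log p$ is $m$-Lipschitz, $m\le1/4$. Let $E_p$ denote expectation under $p\,d\gamma$. For bounded Lipschitz $f$ with values in a Euclidean space,*
$$E_p|f-E_pf|\le3E_p\|\nabla f\|,\qquad E_p|f-E_pf|^2\le2E_p\|\nabla f\|^2 .$$
*Moreover, $\int|p-1|\,d\gamma\le2m$ and $\gamma(p<1/2)\le Cm^4$.*

Proof. The first inequality in (1), applied to $p\,(f-E_pf)$, gives
$$E_p|f-E_pf|\le\tfrac\pi2\left(E_p\|\nabla f\|+mE_p|f-E_pf|\right).$$
Next choose $a$ with $\int\sqrt p\,(f-a)\,d\gamma=0$. The second inequality in (1), applied to $\sqrt p\,(f-a)$, gives
$$(1-m/2)\,(E_p|f-a|^2)^{1/2}\le(E_p\|\nabla f\|^2)^{1/2}.$$
These prove the first two claims. The third is (1) applied to $p$. The last follows from Gaussian concentration of $\log p$, whose mean is at least $-m^2/2$. □

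**Lemma 2.2.** *Let $x,x'$ be jointly normal, each with law $N(0,I_d)$, with cross-covariance $cI_d$, $0<c<1$. Let $\psi,\psi'$ be Lipschitz functions, let $P,P'$ be orthogonal projections, and let $y,y'$ be unit vectors in their respective ranges. Put $a=y\cdot\nabla\psi$ and $a'=y'\cdot\nabla\psi'$. Then, with norms in $L^2(\gamma)$,*
$$|Ea(x)a'(x')|\le c\|PP'\|_{op}\|a\|_2\|a'\|_2+|Ea||Ea'|+\frac{\|(I-P)\nabla\psi\|_2\|a'\|_2+\|(I-P')\nabla\psi'\|_2\|a\|_2}{\sqrt{1-c}} .$$

Proof. Let $\bar a=E[a\mid Px]$ and $\bar a'=E[a'\mid P'x']$. Let $T_c$ be the operator that multiplies Hermite polynomials of degree $j$ by $c^j$. Then
$$Ea(x)a'(x')=\langle T_c\bar a,\bar a'\rangle+\langle T_c(a-\bar a),a'\rangle+\langle\bar a,T_c(a'-\bar a')\rangle .$$
By Gebelein's inequality, the maximal correlation of two jointly normal vectors is their largest canonical correlation (see [13, Chapter 10]). For $Px$ and $P'x'$ this is $c\|PP'\|_{op}$, which bounds the first term as required.

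Choose coordinates in which $y$ is the first basis vector and $P$ projects onto the first $\ell$ coordinates. Let $\psi_\nu$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Let $\sum'$ run over the multi-indices with $\nu_j>0$ for some $j>\ell$. Their degree satisfies $|\nu|-1\ge\nu_1$. Since $jc^{2j}\le(1-c)^{-1}$ for all integers $j\ge0$,
$$\|T_c(a-\bar a)\|_2^2={\sum}'\nu_1c^{2(|\nu|-1)}\psi_\nu^2\le\frac{{\sum}'\psi_\nu^2}{1-c}\le\frac{\|(I-P)\nabla\psi\|_2^2}{1-c}.$$
The third term is treated in the same way. □

**2.2. The tilted measure.** Let $(W_t)_{0\le t\le1}$ be a standard Brownian motion in the space of $n\times d$ matrices, with filtration $\mathcal F_t$. For $\lambda>0$, let $Q$ be the probability measure with density proportional to $e^{\lambda F(W_1)}$. For $t<1$ put
$$\Psi_t(w)=\lambda^{-1}\log Ee^{\lambda F(w+W_1-W_t)},\qquad M_t=\nabla\Psi_t(W_t),\qquad H_t=\nabla^2\Psi_t(W_t).$$
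The function $\Psi_t$ is smooth, has bounded first and second derivatives, and inherits the symmetries of $F$. With $U^*=\nabla F(W_1)$, differentiation gives $M_t=E_Q[U^*\mid\mathcal F_t]$. In particular, $M_t$ lies in the convex hull of $\mathcal U$. Let $\Sigma_t$ be the $nd\times nd$ covariance matrix of $U^*$ given $\mathcal F_t$ under $Q$, and put
$$V(t)=E_Q\|M_t\|^2,\qquad I(\lambda)=\int_0^1V(t)\,dt .$$
Since $M_t$ is a martingale, $V$ is nondecreasing and $E_Q\langle M_t,M_{t'}\rangle=V(t)$ for $t<t'$. Also $V\le1$.

**Lemma 2.3.** *We have $\int_0^1E_Q\|H_t\|^2dt\le1$, the matrix $H_t-\lambda\Sigma_t$ is positive semidefinite, and*
$$\frac d{d\lambda}\left(\lambda^{-1}\log Ee^{\lambda F(W_1)}\right)=\frac{I(\lambda)}2. \tag{2}$$

Proof. By Girsanov's theorem, $\tilde W_t=W_t-\lambda\int_0^tM_s\,ds$ is a Brownian motion under $Q$. Itô's formula gives $dM_t=H_t\,d\tilde W_t$, so the first claim follows from $\|M_t\|\le1$.

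By convexity of $F$, for every matrix $y$,
$$\Psi_t(W_t+y)-\Psi_t(W_t)\ge\lambda^{-1}\log E_Q\left[e^{\lambda\langle y,U^*\rangle}\mid\mathcal F_t\right].$$
The two sides have the same value and gradient at $y=0$. Comparing their Hessians gives the second claim.

By Girsanov's formula, the relative entropy of $Q$ is $\lambda^2I(\lambda)/2$. By definition it also equals $\lambda E_QF(W_1)-\log Ee^{\lambda F(W_1)}$, which is $\lambda^2$ times the left side of (2). □

In the next three lemmas $E$ means $E_Q$. For the first two we fix
$$0<\delta\le u\le1/4,\qquad\omega\le\delta^3,\qquad\lambda=\delta^{-2}. \tag{3}$$
By Lemma 2.3 we can choose $t\in(1-4u,1-3u)$ and $t'\in(1-2u,1-u)$ so that $E\|H_t\|^2\le1/u$ and $E\|H_{t'}\|^2\le1/u$. Put
$$M=M_t,\qquad M'=M_{t'},\qquad c=\sqrt{t/t'}.$$
Then $1-c\ge u/2$.

We regard the $n\times2d$ matrix $Y=[M,M']$ as a function of
$$Z=\left[\,W_t/\sqrt t,\ (W_{t'}-W_t)/\sqrt{t'-t}\,\right].$$
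From now on $\nabla$ is the gradient in $Z$, and $\nabla_i$ is the gradient in the row $Z_i$. We have
$$|Y_i|^2\le2\rho_i^2,\qquad\|Y\|^2\le2,\qquad E\|\nabla Y\|^2\le2/u .$$

Under $Q$, the density of $Z$ with respect to $\gamma$ is proportional to $e^{\lambda\Psi_{t'}(W_{t'})}$. The gradient of its logarithm is $\lambda[\sqrt t\,M',\sqrt{t'-t}\,M']$. Hence Lemma 2.1 applies to the conditional density $p_i$ of $Z_i$ given the other rows, with $m=\lambda\rho_i\le\delta$.

Let $E_i$ denote this conditional expectation. Let $E_i^0$ denote integration of $Z_i$ against $\gamma$, with the other rows fixed. For bounded $g$,
$$|E_ig-E_i^0g|\le2\lambda\rho_i\sup|g|. \tag{4}$$
Define $G=\sum_iE_i^0[Y_iY_i^T]$, with $d\times d$ blocks $G_{11},G_{12},G_{21},G_{22}$, and
$$e_{\rm row}=\|G-Y^TY\|+\left|\operatorname{tr}G_{11}-\|M\|^2\right|+\left|\operatorname{tr}G_{22}-\|M'\|^2\right|+\sum_i|E_i^0Y_i|^2 .$$

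**Lemma 2.4.** *Under (3), $Ee_{\rm row}\le C\delta$.*

Proof. Let $f_i$ be one of $Y_iY_i^T$, $|M_i|^2$, $|M_i'|^2$, with the same choice for all $i$. Then $\|f_i\|\le2\rho_i^2$ and
$$\sum_i\|\nabla f_i\|\le2\sum_i|Y_i|\,\|\nabla Y_i\|\le3\|\nabla Y\|.$$
Put $S=\sum_i(f_i-E_if_i)$. By Lemma 2.1 and $\sum_i\rho_i^4\le\omega^2$,
$$E\|S\|^2=\sum_iE\langle S-E_iS,f_i\rangle\le6\sum_i\rho_i^2E\|\nabla_iS\|\le6\omega E\|\nabla S\| .$$

The function $E_if_i$ does not depend on $Z_i$. Its derivative in the other rows is the conditional mean of the derivative of $f_i$, plus the conditional covariance of $f_i$ with the derivative of the log-density. Therefore
$$\|\nabla E_if_i\|\le E_i\|\nabla f_i\|+2\rho_i^2\lambda E_i\|M'-E_iM'\|\le E_i\|\nabla f_i\|+6\rho_i^2\lambda E_i\|\nabla_iY\| .$$
Summing over $i$ gives $E\|\nabla S\|\le6(1+\lambda\omega)E\|\nabla Y\|\le Cu^{-1/2}$. Thus $E\|S\|^2\le C\delta^2$. By (4), replacing every $E_i$ by $E_i^0$ changes $S$ by at most $4\lambda\sum_i\rho_i^3\le4\delta$. This bounds the first three terms of $e_{\rm row}$.

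In case (S), $Y_i$ is an odd function of $Z_i$, so the last term vanishes.

In case (P), all $\rho_i$ have a common value $\rho$, and we may assume $\rho>0$ and $n\ge2$. A permutation of the rows of $Z$ preserves its law and permutes the rows of $Y$. Put
$$A_j=\frac{Y_j}{2\rho},\qquad f=E_1^0A_1,\qquad h=E_1^0E_2^0A_1=E_1^0E_2^0A_2,\qquad\xi=\lambda\rho+\frac1{n\rho\sqrt u}.$$
The vectors $A_j$, $f$, $h$ have norm at most 1. By exchangeability, $n(n-1)E\|\nabla_2Y_1\|^2\le2/u$. Lemma 2.1 and (4) then give $E|A_1-E_2^0A_1|\le C\xi$. Applying $E_1^0$ and using (4) again, we get $E|f-h|\le C\xi$.

Since $h$ does not depend on $Z_1$ or $Z_2$, two more uses of (4) give, for $j=1,2$,
$$E[f\cdot A_j]=E[h\cdot A_j]+O(\xi)=E|h|^2+O(\xi)=E|f|^2+O(\xi).$$
The function $f$ is symmetric in rows $2,\dots,n$, so the first and last expressions agree in this way for every $j$. As $\sum_jA_j=0$, averaging over $j$ gives $E|f|^2\le C\xi$. Finally,
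$$\sum_iE|E_i^0Y_i|^2=4n\rho^2E|f|^2\le C\left(\lambda n\rho^3+\rho/\sqrt u\right)\le C\delta .\qquad\square$$

**2.3. Comparison of the singular spaces.** Define $e_{\rm col}$ by the same construction for the transposed matrices, at the same times $t,t'$. Put $e=\delta+e_{\rm row}+e_{\rm col}$, so that $Ee\le C\delta$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $M$, extended by zeros. For an integer $\ell$, which may depend on $Z$, let $L$ and $P$ be the projections onto the spans of the first $\ell$ left and right singular vectors. Thus $LM=MP$. Let $\varrho^2$ be the larger of $\operatorname{tr}((I-P)G_{11})$ and its analogue for columns. Define $s_j',\ell',L',P',\varrho'$ in the same way from $M'$ and $G_{22}$. Put
$$\kappa_L=\|LL'\|_{op},\qquad\kappa_R=\|PP'\|_{op}.$$

**Lemma 2.5.** *Assume (3). If $\ell,\ell'\ge1$ and $s_*=\min(s_\ell,s'_{\ell'})>0$, then*
$$\max(\kappa_L,\kappa_R)\le C\left\{\frac e{us_*^2}+u^{-3/2}\left(\frac\varrho{s_\ell}+\frac{\varrho'}{s'_{\ell'}}\right)\right\}.$$

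Proof. We may assume $e\le s_*^2$, since otherwise the claim is trivial. Fix all rows of $Z$ except row $i$. Let $x$ and $x'$ be row $i$ of $W_t/\sqrt t$ and of $W_{t'}/\sqrt{t'}$. Under $E_i^0$ they are as in Lemma 2.2. Moreover, $M_i$ is the gradient of a Lipschitz function of $x$, and $M_i'$ is the gradient of a Lipschitz function of $x'$.

Apply Lemma 2.2, sum over $i$, and use the Cauchy–Schwarz inequality. For each value of $Z$, the resulting inequality for $G$ holds for all projections and all unit vectors in their ranges. We may therefore choose these after $Z$ is known. For unit vectors $y,y'$ in the ranges of $P,P'$, with $g^2=y^TG_{11}y$ and $g'^2=y'^TG_{22}y'$, we obtain
$$|y^TG_{12}y'|\le c\kappa_Rgg'+e+\frac{\varrho g'+\varrho'g}{\sqrt{1-c}} .$$

The matrix $M$ maps the range of $P$ onto that of $L$, and likewise for $M'$. So we can choose $y,y'$ with $|My\cdot M'y'|=\kappa_L|My||M'y'|$. We have
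$$|My|\ge s_\ell,\qquad g^2\le|My|^2(1+e/s_*^2),$$
and the same bounds with primes. Also $|My\cdot M'y'-y^TG_{12}y'|\le e$. Dividing by $|My||M'y'|$ gives
$$\kappa_L\le c\kappa_R+\frac{3e}{s_*^2}+\sqrt{\frac2{1-c}}\left(\frac\varrho{s_\ell}+\frac{\varrho'}{s'_{\ell'}}\right).$$
The argument for columns gives the same inequality with $\kappa_L$ and $\kappa_R$ exchanged. The claim follows from $1-c\ge u/2$. □

**Lemma 2.6.** *Let $0<\delta\le1$, $\omega\le\delta^3$ and $\lambda=\delta^{-2}$. Then $I(\lambda)\le C\delta^{1/(3r+2)}$. If $r=1$, then $I(\lambda)\le C\delta\log(2/\delta)$.*

Proof. Since $I\le1$, we may assume $\delta\le1/4$. Take $u\in[\delta,1/4]$ and use the construction above. We have
$$V(1-4u)\le V(t)=E\langle M,M'\rangle,\qquad I(\lambda)=4\int_0^{1/4}V(1-4u)\,du. \tag{5}$$
Since $MP=LMP$ and $M'P'=L'M'P'$,
$$|\langle M,M'\rangle|\le\kappa_L\kappa_R\|MP\|\|M'P'\|+\|M-MP\|\|M'\|+\|M\|\|M'-M'P'\|. \tag{6}$$

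*General rank.* Suppose $s_{r+1}>0$, and compress $U^*$ to the first $r+1$ left and right singular vectors of $M$. The resulting square matrix is singular, and its mean given $\mathcal F_t$ is $\operatorname{diag}(s_1,\dots,s_{r+1})$. It is therefore at distance at least $s_{r+1}$ from that mean. By Lemma 2.3,
$$s_{r+1}^2\le(r+1)^2\|\Sigma_t\|_{op}\le(r+1)^2\delta^2\|H_t\| .$$
Also $\sum_js_j\le\sqrt r$, because $M$ is in the convex hull of $\mathcal U$. Put
$$\tau_j^2=\sum_{i>j}s_i^2+(1+\sqrt r)e .$$
Then $\tau_r^2\le\sqrt r\,s_{r+1}+Ce$, so $E\tau_r^2\le C\delta u^{-1/4}$.

Let $0<\varepsilon\le1$. Take for $\ell$ the largest $j\in\{1,\dots,r\}$ with $\tau_j\le\varepsilon s_j$, and take $\ell=0$ if there is none. For $\ell<j\le r$ we have $\tau_{j-1}^2=\tau_j^2+s_j^2\le2\varepsilon^{-2}\tau_j^2$. Hence
$$\|M-MP\|\le\tau_\ell\le(2/\varepsilon)^r\tau_r .$$
The definition of $e$ and the bounds $\|P\|,\|L\|\le\sqrt r$ give $\varrho\le\tau_\ell$. Also $e\le\tau_\ell^2$. Choose $\ell'$ in the same way for $M'$.

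If $\ell,\ell'\ge1$, Lemma 2.5 gives $\max(\kappa_L,\kappa_R)\le C\varepsilon u^{-3/2}$. Otherwise the first term in (6) vanishes. Thus
$$V(1-4u)\le C\left(\varepsilon^2u^{-3}+\varepsilon^{-r}\delta^{1/2}u^{-1/8}\right).$$
Take $\varepsilon=\delta^{3/(6r+4)}$, so that $\varepsilon^{2/3}\ge\delta$. In (5), use the last bound for $u\ge\varepsilon^{2/3}$ and $V\le1$ for smaller $u$. This gives
$$I(\lambda)\le C\left(\varepsilon^{2/3}+\varepsilon^{-r}\delta^{1/2}\right)\le C\delta^{1/(3r+2)}.$$

*Rank one.* Now take $\ell=\ell'=1$, and put
$$J=\|M\|^4-\|MM^T\|^2=\tfrac12\sum_{i,i',j,j'}(M_{ij}M_{i'j'}-M_{ij'}M_{i'j})^2 .$$
Since $U^*_{ij}U^*_{i'j'}=U^*_{ij'}U^*_{i'j}$, each bracket is a difference of two entries of $\Sigma_t$. Therefore $J\le2\|\Sigma_t\|^2\le2\delta^4\|H_t\|^2$, and $EJ\le2\delta^4/u$. In terms of singular values,
$$J\ge\|M\|^2(\|M\|^2-s_1^2)\ge\|M-MP\|^4 .$$

Next we bound $s_1\varrho$. For a vector $a$, put $w(a,M)=(|a|^2\|M\|^2-|Ma|^2)^{1/2}$. This is a seminorm in $M$, and
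$$s_1|(I-P)a|\le w(a,M)\le|a|\|M\|,\qquad\sum_iw(M_i,M)^2=J .$$
Let $M^{(i)}$ be the value of $M$ after $Z_i$ is resampled from $p_i\,d\gamma$. It has the same law as $M$. Using $1\le2p_i+\mathbf 1\{p_i<1/2\}$ and Lemma 2.1, we get
$$\begin{aligned}
E\left[s_1^2\operatorname{tr}((I-P)G_{11})\right]&\le2\sum_iE\,w(M_i^{(i)},M)^2+C\sum_i\rho_i^2(\lambda\rho_i)^4\\
&\le4EJ+4\omega^2\sum_iE\|M-M^{(i)}\|^2+C\delta^4\\
&\le4EJ+16\omega^2E\|\nabla M\|^2+C\delta^4\le C\delta^4/u .
\end{aligned}$$
The same bounds hold for columns and for $M'$. Therefore the variable
$$K=\frac eu+u^{-3/2}\left(s_1\varrho+s_1'\varrho'+\|M-MP\|^2+\|M'-M'P'\|^2\right)$$
satisfies $EK\le C(\delta/u+\delta^2/u^2)\le C\delta/u$.

When $s_*>0$, Lemma 2.5 gives $\kappa_L\le\min(1,CK/s_*^2)\le C\sqrt K/s_*$. When $s_*=0$, we have $\langle M,M'\rangle=0$. In both cases (6) yields
$$|\langle M,M'\rangle|\le C\sqrt K\max(\|M\|,\|M'\|).$$
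By the Cauchy–Schwarz inequality and the monotonicity of $V$,
$$V(1-4u)\le C\{(\delta/u)\,V(1-u)\}^{1/2}.$$
Integrating over $\delta\le u\le1/4$, and using the Cauchy–Schwarz inequality once more, we obtain
$$I(\lambda)\le4\delta+C\{\delta\log(2/\delta)\,I(\lambda)\}^{1/2}.$$
This proves the second claim. □

**2.4. The tail bound.** We return to the untilted measure.

**Theorem 2.7.** *Let $\mathcal U$ be $(r,\omega)$-admissible, let $X$ have independent $N(0,1)$ entries, and let $m_F$ be the median of $F(X)$. Put*
$$v=C\omega^{1/3}\log(2/\omega)\ \text{ if } r=1,\qquad v=C\omega^{1/(9r+6)}\ \text{ if } r\ge2,$$
*where $C$ is large enough and depends only on $r$. Then $\operatorname{Var}F(X)\le101v$, and for $0\le z\le\omega^{-1/2}$,*
$$P(F(X)>m_F+10z\sqrt v)\le\bar\Phi(z),\qquad P(F(X)<m_F-10z\sqrt v)\le\bar\Phi(z).$$

Proof. Let $\Lambda=\omega^{-2/3}$. Lemma 2.6 applies to every $\lambda\in[1,\Lambda]$, with $\delta=\lambda^{-1/2}$. For $\lambda<1$ we use $I\le1$. Integrating (2) gives
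$$\log Ee^{\Lambda(F-EF)}\le v\Lambda^2 .$$
We may assume $v\ge\omega^{1/3}$. Then $v\Lambda\ge1$, and $z_0=\Lambda\sqrt v$ satisfies $z_0\ge\omega^{-1/2}\ge1$.

By Ehrhard's inequality and Gaussian isoperimetry, a convex 1-Lipschitz function of a standard normal vector has the law of $q(\zeta)$, where $\zeta$ is $N(0,1)$ and $q$ is nondecreasing, convex and 1-Lipschitz [21, Lemma 2.2]. For $F$ we have $q(0)=m_F$ and $EF\le q(0)+1$. Markov's inequality gives
$$e^{-8z_0^2}\le\bar\Phi(2z_0)\le P(F\ge q(2z_0))\le\exp\{v\Lambda^2-\Lambda(q(2z_0)-EF)\}.$$
Hence $q(2z_0)-q(0)\le1+9v\Lambda\le10v\Lambda$. By convexity, the slope of $q$ on $(-\infty,z_0]$ is at most
$$\frac{q(2z_0)-q(z_0)}{z_0}\le10\sqrt v .$$
This proves both tail bounds. Finally, (1) gives
$$\operatorname{Var}F\le Eq'(\zeta)^2\le100v+\bar\Phi(z_0)\le100v+\omega\le101v.\qquad\square$$

**3. A conservative test.** In this section the observations come from $N(0,I_d)$.

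**3.1. The test and its accuracy.** To apply Theorem 2.7 we must first exclude very small clusters.

**Lemma 3.1.** *For every $k$ there are $\varepsilon\in(0,1/(2k))$, $c_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $d\ge1$. With probability at least $1-Ce^{-c_0n}$, every cluster of every optimal partition has at least $\varepsilon n$ points.*

Proof. The *contrast* of two disjoint sets is the unit vector, unique up to sign, that is constant on each of them, vanishes elsewhere and sums to zero. Put $A=XX^T-dI_n$ and $\Delta=n+\sqrt{nd}$. Splitting a cluster into two parts with contrast $v$ increases $B$ by $|X^Tv|^2=d+v^TAv$.

Let $h=\varepsilon\log(e/\varepsilon)$. We show that the following events hold with the required probability, for some $c_1>0$ that depends on $k$ but not on $\varepsilon$.

(a) $\|A\|_{op}\le4\Delta$.

(b) If $1\le|J|\le\varepsilon n$ and $v=\mathbf 1_J/\sqrt{|J|}$, then $v^TAv\le4\sqrt h\,\Delta$.

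(c) Every set of even size $2l\ge n/(2k)$ has a bisection whose contrast satisfies $v^TAv\ge c_1\Delta$.

The square roots of all eigenvalues of $XX^T$ lie within $2\sqrt n$ of $\sqrt d$ with probability at least $1-2e^{-n/2}$ [8, Theorem II.13]. This gives (a).

In (b) there are at most $e^{hn}$ sets. For each of them, $|X^Tv|>\sqrt d+2\sqrt{hn}$ has probability at most $e^{-2hn}$. A union bound gives (b).

For (c), fix the set and pair its points in a fixed way. The differences within pairs, divided by $\sqrt2$, are independent $N(0,I_d)$ vectors $y_1,\dots,y_l$. Let $S_1=y_1$ and $S_j=S_{j-1}\pm y_j$, choosing the sign that makes the cross term nonnegative. The signs define a bisection with $|X^Tv|^2=|S_l|^2/l$. The variables $\xi_j=|y_j\cdot S_{j-1}|/|S_{j-1}|$ are independent and half-normal, and
$$|S_j|\ge|S_{j-1}|+\xi_j,\qquad|S_j|^2=|S_{j-1}|^2+|y_j|^2+2|S_{j-1}|\xi_j .$$
With $j_0=\lfloor l/2\rfloor$ and $\Xi=\sum_{j>j_0}\xi_j$, it follows that
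$$|S_l|\ge\Xi,\qquad|S_l|^2\ge\sum_{j\le l}|y_j|^2+2\Xi\Big(\sum_{j\le j_0}|y_j|^2\Big)^{1/2}.$$

The half-normal density is at most 1, so $P(\Xi\le al)\le(2ea)^{l/2}$ for small $a>0$. The Chernoff bounds for the lower tail of $\chi^2$ give
$$P\Big(\sum_{j\le j_0}|y_j|^2\le aj_0d\Big)\le(ea)^{j_0d/2},\qquad P\Big(\sum_{j\le l}|y_j|^2\le ld-2\sqrt{ldn}\Big)\le e^{-n}.$$
For $a$ small enough in terms of $k$, and $n$ large, each of these three probabilities is at most $e^{-n}$. Outside the three events,
$$v^TAv\ge\max\left(a^2l-d,\ 2a\sqrt{aj_0d}-2\sqrt{dn/l}\right).$$
For large $n$ this is at least $c_1\Delta$: use the first entry if $d\le a^2l/2$, and the second otherwise. A union bound over at most $2^n$ sets proves (c).

Assume (a)–(c), and consider a partition with a cluster $J$ of size less than $\varepsilon n$. By (a), the map $v\mapsto v^TAv$ is $8\Delta$-Lipschitz on the unit sphere. Merge $J$ with the largest cluster, which has at least $n/k$ points. Their contrast is within $\sqrt{2k\varepsilon}$ of $\mathbf 1_J/\sqrt{|J|}$. Hence $B$ decreases by at most
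$$d+\left(4\sqrt h+8\sqrt{2k\varepsilon}\right)\Delta .$$
Now split the merged cluster according to (c). If its size is $2l+1$, set one point aside and then add it to either half, which moves the contrast by at most $l^{-1/2}$. The split increases $B$ by at least $d+(c_1-8l^{-1/2})\Delta$. For small $\varepsilon$ and large $n$ the gain exceeds the loss, so the partition was not optimal. □

With a sufficiently large constant $C$, depending only on $k$, define
$$\sigma_{n,d}=\begin{cases}CN^{-1/12}(\log2N)^{3/4},&k=2,\\ CN^{-1/(36k)},&k\ge3.\end{cases} \tag{7}$$

**Theorem 3.2.** *Let $n\ge k\ge2$, $d\ge1$ and $\mu_{n,d}=E\sqrt{B_{\max}}$. Then $\operatorname{Var}\sqrt{B_{\max}}\le\sigma_{n,d}^2$, and*
$$P\left(\left|\sqrt{B_{\max}}-\mu_{n,d}\right|>z\sigma_{n,d}\right)\le\bar\Phi(z),\qquad1\le z\le10N^{1/5}. \tag{8}$$
*If $1\le z_\alpha\le10N^{1/5}$, the test with rejection region*
$$\sqrt{\hat B}>\mu_{n,d}+z_\alpha\sigma_{n,d}$$
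*has size at most $\alpha$ under $N(0,I_d)$. Its cutoff exceeds the exact level $\alpha$ critical value of $\sqrt{B_{\max}}$ by at most $2z_\alpha\sigma_{n,d}$.*

The permitted levels include $10^{-23}\le\alpha\le0.15$ for every $n$ and $d$.

Proof. Write $F_0=\sqrt{B_{\max}}$, a 1-Lipschitz function of $X$. For bounded $N$, the variance bound and (8) follow from $\operatorname{Var}F_0\le1$ and Chebyshev's inequality, after enlarging $C$ in (7). We therefore assume that $N$ is large.

Call a partition *large* if all its clusters have at least $\varepsilon n$ points, with $\varepsilon$ from Lemma 3.1. Let $F_1$ be the maximum of $\|\Pi_{\mathcal C}X\|$ over large partitions. Let $\mathcal U$ consist of the matrices $U$ such that $\|U\|\le1$, $U=\Pi_{\mathcal C}U$ for some large $\mathcal C$, and every column of $U$ has norm at most
$$b=\sqrt{2\log(4kd)/d}.$$

These matrices have rank at most $k-1$. Their rows are constant on clusters, so they have norm at most $(\varepsilon n)^{-1/2}$. The rows satisfy (P) and the columns satisfy (S). Hence $\mathcal U$ is $(k-1,\omega)$-admissible with
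$$\omega=C(\log N)^{3/2}N^{-1/2}.$$
The corresponding maximum $F$ satisfies $F\le F_1\le F_0$.

Given $X$, choose a large partition $\mathcal C$ that attains $F_1$, and put $U=\Pi_{\mathcal C}X/\|\Pi_{\mathcal C}X\|$. Let $O$ be an independent, uniformly distributed orthogonal $d\times d$ matrix. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $b$ in absolute value with probability at most $2e^{-db^2/2}=1/(2kd)$. So, with probability at least $1/2$, all coordinates of the at most $k-1$ right singular vectors of $UO$ are bounded by $b$. On that event $UO\in\mathcal U$ and $F(XO)\ge F_1(X)$. Since $XO$ has the law of $X$,
$$P(F_1>x)\le2P(F>x)\quad\text{for all }x.$$

By Lemma 3.1, $P(F_0\ne F_1)\le Ce^{-c_0n}$. Put $\sigma_0=10\sqrt v$, with $v$ from Theorem 2.7. For large $N$ we have $30N^{1/5}\le\omega^{-1/2}$, and that theorem gives
$$P(|F_0-m_F|>z\sigma_0)\le3\bar\Phi(z)+Ce^{-c_0n}\le4\bar\Phi(z),\qquad0\le z\le30N^{1/5}. \tag{9}$$

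By (9) and Gaussian concentration, $E(F_0-m_F)^4\le C$. We integrate (9) over its range and use the Cauchy–Schwarz inequality beyond it. This gives
$$E(F_0-m_F)^2\le C\sigma_0^2+C\bar\Phi(30N^{1/5})^{1/2}\le C\sigma_0^2 .$$
Thus $\operatorname{Var}F_0\le C\sigma_0^2$ and $|\mu_{n,d}-m_F|\le C\sigma_0$.

For $z\ge1$ we have $8\bar\Phi(3z)\le8e^{-4z^2}\bar\Phi(z)\le\bar\Phi(z)$. So (9) at $3z$ proves (8) with $C\sigma_0$ in place of $\sigma_{n,d}$. It remains to compare the scales. For $k=2$ we have $v\le CN^{-1/6}(\log N)^{3/2}$. For $k\ge3$ we have $v=C\omega^{1/(9k-3)}\le CN^{-1/(18k)}$. Both agree with (7).

The bound on the size follows from (8) and $\hat B\le B_{\max}$. Also, (8) gives $P(F_0\ge\mu_{n,d}-z_\alpha\sigma_{n,d})\ge1-\alpha>\alpha$. Hence the exact critical value is at least $\mu_{n,d}-z_\alpha\sigma_{n,d}$. □

**3.2. Position of the cutoff and a lower bound for the spread.** The next lemma uses only standard arguments. A counterpart of its second bound for the Hopfield model appears in [1, Proposition 1.6].

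**Lemma 3.3.** *There is an absolute constant $c>0$ such that $\operatorname{Var}\sqrt{B_{\max}}\ge c/N$. For $k=2$,*
$$\mu_{n,d}\le\sqrt d+\sqrt{2n/\pi}+\sqrt{2\log n}.$$

Proof. Since $R_{\max}$ and $\chi$ are independent and $E\chi^2=1$,
$$\operatorname{Var}\sqrt{B_{\max}}=ER_{\max}^2-(ER_{\max})^2(E\chi)^2\ge\max\left(\operatorname{Var}R_{\max},\ EB_{\max}\cdot\operatorname{Var}\chi\right). \tag{10}$$
The variance of the square root of a $\chi^2_m$ variable is bounded below uniformly in $m$. Hence $\operatorname{Var}\chi\ge c/(nd)$.

Refining a partition does not decrease $B$, so it suffices to bound $EB_{\max}$ from below using two clusters. A fixed split gives $EB_{\max}\ge d$. Splitting at the mean of the first coordinate gives $B_{\max}\ge(\sum_i|x_i^1-\bar x^1|)^2/n$, so $EB_{\max}\ge2(n-1)/\pi$. The first claim follows.

Let $k=2$. The Chevet–Gordon inequality [11] states that $E\max_v|X^Tv|\le\sqrt d+E\max_vv\cdot g$ for any compact set of unit vectors $v$, where $g$ is $N(0,I_n)$. We apply it to the contrasts of all splits, with both signs.

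Let $D_j$ be the maximum of $v\cdot g$ over contrasts with $j$ positive entries, and define $t$ by $\bar\Phi(t)=j/n$. The sum of the $j$ largest $g_i$ is at most $jt+\sum_i(g_i-t)_+$. This has mean $n\varphi(t)$, where $\varphi$ is the normal density. Therefore
$$ED_j\le\frac{\sqrt n\,\varphi(t)}{\sqrt{\bar\Phi(t)(1-\bar\Phi(t))}}\le\sqrt{2n/\pi}.$$
The last step uses
$$4\bar\Phi(t)(1-\bar\Phi(t))=1-P(|g_1|\le|t|)^2\ge P(g_1^2+g_2^2>2t^2)=e^{-t^2}.$$
Each $D_j$ is 1-Lipschitz in $g$, so $E\max_j(D_j-ED_j)\le\sqrt{2\log n}$. □

When $n\to\infty$ and $n/d\to0$, the conservative cutoff $A$ of [17] satisfies $\sqrt A-\sqrt d\sim\sqrt{n\log2}$ by Lemma 3.3 of that paper. Our bounds show that $\sqrt A$ then exceeds the exact critical value by at least $(\sqrt{\log2}-\sqrt{2/\pi}-o(1))\sqrt n$. The constant here is larger than $0.034$. In the same regime, the excess in Theorem 3.2 tends to zero.

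**4. The studentized test and its calibration.**

**4.1. The test with unknown mean and variance.** The law of $R_{\max}$ is the same under every spherical normal population. Let $\mu^R_{n,d}$ be its mean.

**Theorem 4.1.** *Let $n\ge k\ge2$ and $d\ge1$, and let the observations come from $N(\theta,\tau^2I_d)$ with arbitrary $\theta\in\mathbb R^d$ and $\tau>0$. If the constant in (7) is large enough, then $\operatorname{Var}R_{\max}\le\sigma_{n,d}^2$ and*
$$P\left(|R_{\max}-\mu^R_{n,d}|>z\sigma_{n,d}\right)\le\bar\Phi(z),\qquad1\le z\le10N^{1/5}.$$
*If $1\le z_\alpha\le10N^{1/5}$, the test with rejection region*
$$\hat R>\mu^R_{n,d}+z_\alpha\sigma_{n,d}$$
*has size at most $\alpha$. Its cutoff exceeds the exact level $\alpha$ critical value of $R_{\max}$ by at most $2z_\alpha\sigma_{n,d}$.*

Proof. We may take $\theta=0$ and $\tau=1$. The variance bound follows from (10) and Theorem 3.2. For bounded $N$, the tail bound again follows from Chebyshev's inequality.

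For large $N$, the median $\chi_0$ of $\chi$ is at least $1/2$. Since $F_0=R_{\max}\chi$ with independent factors,
$$P(\chi_0R_{\max}>x)\le2P(F_0>x),\qquad P(\chi_0R_{\max}<x)\le2P(F_0<x).$$
Hence (9) gives
$$P(|R_{\max}-m_F/\chi_0|>2z\sigma_0)\le8\bar\Phi(z),\qquad0\le z\le30N^{1/5}.$$
Together with $\operatorname{Var}R_{\max}\le C\sigma_0^2$, this shows that $|\mu^R_{n,d}-m_F/\chi_0|\le C\sigma_0$. Replacing $z$ by $3z$ proves the tail bound. The statements about the test follow as in Theorem 3.2, using $\hat R\le R_{\max}$. □

**4.2. Consequences for calibration.**

**Corollary 4.2.** *Let $k=2$, let the population be spherical normal, and let $n,d\to\infty$ in any way.*

(i) *Let $a_{n,d}$ be any numbers, and let $b_{n,d}>0$ be bounded away from zero. The tests $R_{\max}>a_{n,d}+z_\alpha b_{n,d}$ cannot have limiting size $\alpha$ for two different values of $\alpha\in(0,1)$.*

(ii) *Let $X^*$ be one independently simulated sample of size $n$ from $N(0,I_d)$. The test $\hat R(X)>R_{\max}(X^*)+N^{-1/13}$ has size tending to zero. For each fixed $\alpha\in(0,1)$, the difference between its cutoff and the exact level $\alpha$ critical value of $R_{\max}$ tends to zero in probability.*

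Proof. By Theorem 4.1 and Chebyshev's inequality, any deterministic cutoff with limiting size in $(0,1)$ equals $\mu^R_{n,d}+o(1)$. The two cutoffs in (i) stay a positive distance apart, so they cannot both have this form. In (ii), the size is at most $2\sigma_{n,d}^2N^{2/13}$, which tends to zero. Also $R_{\max}(X^*)-\mu^R_{n,d}\to0$ in probability. □

Part (i) shows that, for the global optimum, no choice of center makes the limiting scale $0.159$ of [17] asymptotically correct. This does not conflict with the simulations reported there, which have $n\le200$ and use a local search.

**5. Concluding remarks.** For two clusters, the variance of $\sqrt{B_{\max}}$ lies between the orders $N^{-1}$ and $N^{-1/6}$, up to a logarithmic factor. We have determined neither the true exponent nor a limit law, and we have not evaluated the constant in (7). The test in Corollary 4.2 (ii) does not need that constant.

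All our tests remain conservative when the data are clustered by a heuristic. Their calibration, however, refers to the global optimum, and so do the statements about their distance from the critical value. Simulating the null mean by a local search can underestimate it. It would be useful to have a formula for $\mu_{n,d}$ with error $o(1)$, and a version of Theorem 4.1 for the null distribution of a fixed local search.
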